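# Clustering Incomplete Fingerprints within a Ratio of $O(p\log\log n)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem CMV($p$) of partitioning $n$ binary fingerprint vectors of length $l$, each with at most $p$ missing values, into the fewest clusters of compatible vectors. It is known to be approximable with ratio $2^p$, and with ratio $\min(1+\ln n,\,2+p\ln l)$ in time $O(nl2^p)$.

We achieve the ratio $O(p\log\log n)$, independent of $l$, in the same running time. In terms of the optimal number $\tau$ of clusters, our ratio is $(1+\varepsilon)p\ln\ln(\tau+2)+O(p\ln(p+1))$ for any fixed $\varepsilon>0$. Both bounds hold relative to the natural linear programming relaxation. For $p\ge 4\log\log\log n$, we prove that the worst-case integrality gap of this relaxation is $\Theta(\min(\log n,\ p\log\log n))$.

*Keywords:* Approximation algorithms, fingerprint clustering, missing values, integrality gap

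## 1 Introduction

Oligonucleotide fingerprinting describes a DNA clone by a vector of hybridization outcomes, some of which may be unknown. The problem of *clustering with $p$ missing values* (CMV($p$) for short) asks for the smallest number of complete vectors that explain $n$ such fingerprints of length $l$, each having at most $p$ unknown entries.

The problem was introduced in (Figueroa, Borneman & Jiang 2004). That paper solves the case $p=1$ in polynomial time, proves NP-hardness for $p\ge3$, and gives a $2^p$-approximation. Figueroa, Goldstein, Jiang, Kurowski, Lingas & Persson (2005) proved NP-hardness for $p=2$. They also showed that greedily removing a largest cluster has ratio $\min(1+\ln n,\,2+p\ln l)$ and takes $O(nl2^p)$ time, which is polynomial for $p=O(\log n)$. The case $p=2$ was later shown to be APX-hard (Bonizzoni, Della Vedova & Dondi 2005).

Geometrically, CMV($p$) asks to pierce subcubes of dimension at most $p$ by points. These subcubes have VC-dimension $O(p)$, so the method of (Brönnimann & Goodrich 1995) gives the ratio $O(p\log(2p\tau))$, where $\tau$ is the optimum. For axis-parallel boxes in fixed dimension, the ratio $O(\log\log\tau)$ is known (Aronov, Ezra & Sharir 2010, Ezra 2010). In dimension $l$, Agarwal, Har-Peled, Raychaudhury & Sintos (2024) obtain $O(l^2\log\log\tau)$, which for fingerprints is weaker than the greedy bound.

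In this paper, we obtain a doubly logarithmic ratio that is independent of $l$. For every fixed $\varepsilon>0$, we approximate CMV($p$) in time $O(nl2^p)$ with ratio
$$(1+\varepsilon)\,p\ln\ln(\tau+2)+O(p\ln(p+1)).$$
In the leading term, the length $l$ is thus replaced by $\ln(\tau+2)$. This quantity is always $O(l)$ and can be exponentially smaller. Together with the greedy bound, this yields the ratio $O(p\log\log n)$ for all $p$.

For example, if $p=\lceil\log\log n\rceil$ and $l,\tau=n^{\Omega(1)}$, all the earlier bounds are $\Omega(\log n)$, whereas ours is $O((\log\log n)^2)$. More generally, our bound is asymptotically smaller than $\min(2^p,\ln n,p\ln l)$ whenever $2\log\log\log n\le p=o(\log n/\log\log n)$ and $l=(\log n)^{\omega(1)}$. For constant $p$, the bound $2^p$ is smaller than ours.

We also prove two lower bounds. The greedy algorithm alone has ratio $\Omega(\log n)$ already for $p=2$. For $p\ge4\log\log\log n$, our bound $O(\min(\log n,p\log\log n))$ matches the integrality gap of the linear programming relaxation up to a constant factor.

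Our analysis follows an outline used for boxes in (Ezra 2010, Agarwal et al. 2024): boxes in dense regions are pierced cheaply by auxiliary points, and the remaining boxes are shown to be few. The grids used there depend on the ambient dimension. We replace them by short lists of positions attached to the vectors.

Section 2 contains the definitions. In Section 3 we prove the counting lemma on which the analysis rests. Section 4 presents the algorithm, and Section 5 the lower bounds.

## 2 Definitions

A *fingerprint* is a vector in $\{0,1,N\}^l$. Its *dimension* $\dim f$ is its number of symbols $N$. A $0$–$1$ vector *resolves* $f$ if it agrees with $f$ wherever $f$ is not $N$. We write $res(f)$ for the set of these vectors, and $res(F)=\bigcup_{f\in F}res(f)$. Two fingerprints are *compatible* if there is no position where one has 0 and the other has 1. Replacing one $N$ of $f$ by 0 or by 1 gives two opposite *halves* of $f$.

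**Definition 1** An instance of CMV($p$), where $p\ge1$, is a set $F$ of $n\ge1$ fingerprints of length $l$ and dimension at most $p$. The goal is to partition $F$ into the fewest clusters of pairwise compatible fingerprints. The optimal number is denoted by $\tau$.

Pairwise compatible fingerprints have a common resolving vector, because their known values agree at every position. Hence $\tau$ is also the smallest size of a set of $0$–$1$ vectors that meets $res(f)$ for every $f\in F$.

**Definition 2** A *weighting* is a function $x:\{0,1\}^l\to\mathbb R_{\ge0}$. We put $|x|=\sum_y x(y)$ and $x(f)=\sum_{y\in res(f)}x(y)$. It is a *fractional cover* of $F$ if $x(f)\ge1$ for all $f\in F$. The minimum of $|x|$ over fractional covers is denoted by $\tau^*$, and $\tau/\tau^*$ is the *integrality gap* of $F$.

We have $1\le\tau^*\le\tau\le n\le3^l$. Averaging with respect to a weighting $x$ gives the following fact.

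**Fact 1** *If each of $m$ fingerprints satisfies $x(f)\ge a>0$, then some vector resolves at least $am/|x|$ of them.*

The *greedy algorithm* repeatedly finds a vector resolving the most remaining fingerprints and removes these as a cluster. It runs in time $O(nl2^p)$ (Figueroa et al. 2005) and produces at most $(1+\ln n)\tau^*$ clusters (Lovász 1975).

For a fingerprint $h$ and a $0$–$1$ vector $u$, let $\delta(h,u)$ be the set of positions where $h$ is not $N$ and differs from $u$. For a set $T$ of positions, let $h[T]$ be $h$ with the entries in $T$ replaced by $N$. We write $\log$ for $\log_2$. Running times refer to a RAM with words of $\Theta(\log(nl2^p))$ bits, and in bounding them we may assume $p\le l$.

## 3 Counting balanced fingerprints

An induced subgraph of the hypercube with $m$ vertices can be oriented with out-degrees at most $\log m$; see the one-inclusion graphs of (Haussler, Littlestone & Warmuth 1994). We need a version that is consistent on whole subcubes. We get it by applying the halving argument (Littlestone 1988) in a random order.

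**Lemma 1** *Let $G$ be a nonempty set of fingerprints of dimension at most $p$, and let $P=res(G)$. There are sets of positions $L(u)$, $u\in P$, and vectors $b(g)\in res(g)$, $g\in G$, such that $|L(u)|\le2p\log|P|$ and*
$$\delta(b(g),u)\subseteq L(u)\qquad\text{for all } g\in G,\ u\in res(g).$$

**Proof:** Order the positions uniformly at random. For $u\in P$ and a position $i$, let $P(u,i)$ consist of the vectors of $P$ that agree with $u$ on all positions preceding $i$. Call $i$ *light* for $u$ if at most half of $P(u,i)$ agrees with $u$ at $i$.

As we pass through the order, the set of vectors agreeing with $u$ is at least halved at every light position, and it always contains $u$. So at most $\log|P|$ positions are light for $u$. Let $L(u)$ be the set of positions that are light for $u$ with probability at least $1/(2p)$. Then $|L(u)|\le2p\log|P|$.

Suppose that $g\in G$ has $N$ at position $i$. With probability at least $1/p$, position $i$ precedes all other $N$-positions of $g$. In that event, $P(u,i)$ is the same set for all $u\in res(g)$, and one of the values 0 and 1 is taken at $i$ by at most half of this set. Consequently, there is a fixed value $v_i$ such that, with probability at least $1/(2p)$, position $i$ is light for all $u\in res(g)$ with $u_i=v_i$. All these $u$ have $i\in L(u)$. Define $b(g)$ by putting $1-v_i$ at each $N$-position $i$ of $g$. □

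**Definition 3** Let $x$ be a weighting and $0<\eta\le1/2$. A fingerprint $g$ is *$\eta$-balanced* if $x(g)\ge1/2$ and $x(g')\ge\eta$ for every half $g'$ of $g$.

There may be many balanced fingerprints. The next lemma provides a second weighting, of comparable total weight, under which only a few of them have small weight.

**Lemma 2** *Let $x$ be a weighting with $|x|\ge1$, and let $G$ be a nonempty set of $\eta$-balanced fingerprints of dimension at most $p$. Put*
$$d=2p(p+2)\log\frac{2^p|x|}{\eta},\qquad B=2e(p+1)\,|x|\,(d/\eta)^p .$$
*There is a weighting $w$ with $|w|\le e|x|$ such that, for every real $M\ge1$, at most $BM^p$ members $g$ of $G$ satisfy $w(g)\le M$.*

**Proof:** We first bound the size of $P=res(G)$. Call $u$ *big* if $x(u)\ge\eta2^{-p}$. There are at most $s=2^p|x|/\eta$ big vectors. Every $g\in G$ is resolved by a big vector $u_0$. For each $N$-position of $g$, the half that differs from $u_0$ there is also resolved by a big vector. These at most $p+1$ big vectors determine $g$, since $g$ has $N$ exactly where they do not all agree. Hence $|G|\le s^{p+1}$ and $|P|\le2^ps^{p+1}\le s^{p+2}$.

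Lemma 1 now gives vectors $b(g)$ and sets $L(u)$ of size at most $d$. Put $L(u)=\emptyset$ for $u\notin P$, and define
$$w(y)=\sum_{u:\ \delta(y,u)\subseteq L(u)}x(u)\,d^{-|\delta(y,u)|}.$$
Then $|w|=\sum_u x(u)(1+1/d)^{|L(u)|}\le e|x|$. Moreover, every fingerprint $h$ satisfies
$$\sum_{u:\ \delta(h,u)\subseteq L(u)}x(u)\,d^{-|\delta(h,u)|}\le w(h).\tag{1}$$
Indeed, flipping $u$ on $\delta(h,u)$ gives a vector $y\in res(h)$, and the term of $u$ in (1) is its contribution to $w(y)$.

Fix $M\ge1$ and consider the following random process on fingerprints.

- *Start.* Choose $u$ with probability $x(u)/|x|$. Form $T\subseteq L(u)$ by including each position independently with probability $1/(d+1)$. Start at $u[T]$.
- *Step.* At a fingerprint $h$ with $w(h)>M$, stop. Otherwise select at most one vector $u$ with $\emptyset\ne\delta(h,u)\subseteq L(u)$, each with probability $x(u)d^{-|\delta(h,u)|}/M$, and move to $h[\delta(h,u)]$. Stop if no vector is selected.

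By (1), the probabilities in a step sum to at most 1. Every move increases the dimension, so the process visits at most $p+1$ members of $G$.

Fix $g\in G$ with $w(g)\le M$. Let $q=\dim g$ and $\gamma=\eta/(dM)$, so that $\gamma\le1/d\le1$. Call $h$ *intermediate* if $b(g)\in res(h)\subseteq res(g)$. We claim that from an intermediate $h$ of dimension $j$, the process visits $g$ with probability at least $\gamma^{q-j}$.

We use downward induction on $j$. If $j=q$, then $h=g$. Otherwise, take a position where $g$ has $N$ and $h$ does not, and let $g'$ be the half of $g$ that differs from $h$ there. For every $u\in res(g')$ we have
$$\emptyset\neq\delta(h,u)\subseteq\delta(b(g),u)\subseteq L(u).$$
Also $w(h)\le w(g)\le M$. So $u$ can be selected, and it leads to an intermediate fingerprint of dimension $j+k_u$, where $k_u=|\delta(h,u)|\ge1$. Since $d^{-k_u}\ge\gamma^{k_u-1}/d$, the probability of visiting $g$ is at least
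$$\sum_{u\in res(g')}\frac{x(u)\,d^{-k_u}}{M}\,\gamma^{q-j-k_u}\ \ge\ \frac{x(g')}{dM}\,\gamma^{q-j-1}\ \ge\ \gamma^{q-j}.$$
This proves the claim.

For $u\in res(g)$, let $T_u=\delta(b(g),u)\subseteq L(u)$. The fingerprint $u[T_u]$ is intermediate. Given that the start chooses $u$, it chooses $T_u$ with probability
$$d^{-|T_u|}(1+1/d)^{-|L(u)|}\ge\gamma^{|T_u|}/e.$$
Therefore $g$ is visited with probability at least $x(g)\gamma^q/(e|x|)\ge\gamma^p/(2e|x|)$. The visiting probabilities sum to at most $p+1$ over $G$. Hence the number of such $g$ is at most $2e(p+1)|x|\gamma^{-p}=BM^p$. □

## 4 Approximation of CMV($p$)

In this section we show that it suffices to resolve some of the missing values before running the greedy algorithm.

**Theorem 1** *For every fixed $\varepsilon>0$, there is a deterministic algorithm for CMV($p$) that runs in time $O(nl2^p)$ and produces at most*
$$\big((1+\varepsilon)\,p\ln\ln(\tau^*+2)+O(p\ln(p+1))\big)\,\tau^*$$
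*clusters. The hidden constants depend only on $\varepsilon$. The running time is polynomial when $p=O(\log n)$.*

We need a nearly optimal fractional cover. The multiplicative weights method for finding one is standard (Young 1995). We give the details in order to verify the running time.

**Lemma 3** *Let $1/\varepsilon\ge2$ be a fixed integer. A fractional cover $x$ with $|x|\le(1+O(\varepsilon))\tau^*$ can be computed in time $O(nl2^p)$.*

**Proof:** Build the bipartite graph joining each $f\in F$ to the vectors in $res(f)$. Radix sorting identifies equal vectors in time $O(nl2^p)$.

Let $K=\varepsilon^{-2}\lceil\log(n/\varepsilon)\rceil$. Define integers $\omega_K=0$, $\omega_{K-1}=1$ and $\omega_{c-1}=\lceil\omega_c/(1-\varepsilon)\rceil$ for $1\le c<K$. Then $\omega_c\le(1-\varepsilon)\omega_{c-1}$ for $1\le c\le K$. Also $\omega_0\le\sum_{j=0}^{K-1}(1-\varepsilon)^{-j}\le(1-\varepsilon)^{-K}/\varepsilon$, so
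$$\ln(n\omega_0)\le\varepsilon^2K+\varepsilon K/(1-\varepsilon).\tag{2}$$

Each $f$ has a counter $c(f)$, initially 0. The *load* of a vector $y$ is the sum of $\omega_{c(f)}$ over the fingerprints that it resolves. To *pick* $y$ is to increment those of their counters that are below $K$. While the maximum load $\mu$ is positive, perform a round: scan $res(F)$, and pick each vector repeatedly as long as its load exceeds $(1-\varepsilon)\mu$. At the end all counters equal $K$. So if $x(y)$ is the number of picks of $y$ divided by $K$, then $x$ is a fractional cover.

Let $\Phi=\sum_f\omega_{c(f)}$. Averaging over an optimal fractional cover shows that the maximum load is always at least $\Phi/\tau^*$. Loads never increase, so each picked vector has load at least $(1-\varepsilon)\Phi/\tau^*$. The pick therefore reduces $\Phi$ by at least $\varepsilon(1-\varepsilon)\Phi/\tau^*$. Initially $\Phi=n\omega_0$, and $\Phi\ge1$ before the last pick. By (2), the number of picks is at most
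$$1+\frac{\tau^*\ln(n\omega_0)}{\varepsilon(1-\varepsilon)}\le(1+O(\varepsilon))K\tau^*.$$

A round multiplies the maximum load by at most $1-\varepsilon$. By (2), there are $O(K)$ rounds, and each scans at most $n2^p$ vectors. There are $nK$ increments, and each changes at most $2^p$ loads. We delete a fingerprint from the graph when its counter reaches $K$, so the cost of a pick can be charged to its increments. All loads have $O(\log(2n))$ bits. The rounds thus take time $O(nK2^p)$, and $K=O(l)$ because $n\le3^l$. □

**Proof of Theorem 1:** We may assume that $1/\varepsilon\ge2$ is an integer, and it suffices to obtain the factor $1+O(\varepsilon)$ in place of $1+\varepsilon$. The algorithm is as follows.

```
Algorithm  Balanced Clustering
1    compute the fractional cover x of Lemma 3
2    for all f in F do
2.1      g_f := f
2.2      while some half h of g_f has x(h) < ε/p do
             g_f := the half of g_f opposite to h
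         endwhile
     endfor
3    G := { g_f : f in F }, with duplicates removed
4    run the greedy algorithm on G
5    put each f into the cluster of g_f
End  Balanced Clustering
```

Since $res(g_f)\subseteq res(f)$, every output cluster has a common resolving vector. Testing all halves of a fingerprint of dimension $q\ge1$ takes time $O(q2^q)$, so the tests in step 2 take time $O(np2^p)$ in total. Step 3 is a radix sort. The whole algorithm therefore runs in time $O(nl2^p)$.

The loop in step 2.2 runs at most $p$ times and loses less than $\varepsilon/p$ of weight each time. Thus every $g\in G$ satisfies $x(g)\ge1-\varepsilon\ge1/2$ and is $\eta$-balanced for $\eta=\varepsilon/p$. Take $d$, $B$ and $w$ from Lemma 2; the algorithm does not need to compute them. We divide the greedy steps into three phases, according to the number $m$ of members of $G$ remaining before the step.

*Phase 1: $m\ge2B$.* Let $M=(m/(2B))^{1/p}\ge1$. By Lemma 2, at least $m/2$ remaining fingerprints have $w(g)>M$. By Fact 1, the step removes at least $mM/(2e|x|)$ fingerprints. If any are left, the new value $M'$ of $M$ satisfies
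$$\frac1{M'}\ \ge\ \frac1M\exp\Big(\frac{M}{2ep|x|}\Big)\ \ge\ \frac1M+\frac1{2ep|x|}.$$
Since $0<1/M\le1$ throughout the phase, it has at most $2ep|x|+1$ steps.

*Phase 2: $|x|<m<2B$.* By Fact 1 applied to $x$, each step multiplies $m$ by at most $\exp(-(1-\varepsilon)/|x|)$. The phase has at most $1+|x|\ln(2B/|x|)/(1-\varepsilon)$ steps.

*Phase 3: $m\le|x|$.* This phase has at most $|x|$ steps.

As $|x|\ge1$, the number of clusters is at most
$$|x|\left(\frac{p\ln(dp/\varepsilon)+\ln(4e(p+1))}{1-\varepsilon}+2ep+3\right).$$
Finally, $|x|\le(1+O(\varepsilon))\tau^*$, and
$$d=2p(p+2)\big(p+\log(p|x|/\varepsilon)\big)=O\big(p^3\ln(\tau^*+2)\big).$$
Hence $\ln(dp/\varepsilon)\le\ln\ln(\tau^*+2)+4\ln p+O(1)$, and the theorem follows. □

**Corollary 1** *For $n\ge4$ and every $p\ge1$, a clustering with $O(\min(\log n,\ p\log\log n))\,\tau^*$ clusters can be found in time $O(nl2^p)$. It also satisfies the bound of Theorem 1 and is never worse than the greedy clustering.*

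**Proof:** Run both Balanced Clustering and the greedy algorithm on $F$, and keep the better result. The latter gives at most $(1+\ln n)\tau^*$ clusters, which is $O(p)\tau^*$ if $p>\log n$. If $p\le\log n$, Theorem 1 and $\tau^*\le n$ give $O(p\log\log n)\tau^*$ clusters. □

## 5 Lower bounds

First we show that Corollary 1 cannot be obtained by a better analysis of the greedy algorithm alone.

**Theorem 2** *For infinitely many $n$, there is an instance of CMV(2) on which the greedy algorithm has ratio $\Omega(\log n)$.*

**Proof:** Let $t$ be even. Partition the edges of the complete graph on the positions $1,\dots,t$ into perfect matchings $E_0,\dots,E_{t-2}$. For each ordered pair $(a,b)$ with $\{a,b\}\in E_j$, create $2^j$ fingerprints. Each has 1 at $a$, $N$ at $b$, $N$ at an additional position of its own, and 0 elsewhere. Then $n=t(2^{t-1}-1)$, and the unit vectors $e_1,\dots,e_t$ show that $\tau\le t$.

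Only vectors of the form $e_a$ or $e_a+e_b$ can resolve more than one fingerprint. Suppose that the remaining fingerprints are exactly those of some set of edges, and let $\{a,b\}\in E_j$ be a remaining edge with $j$ largest. Then $e_a+e_b$ resolves $2^{j+1}$ remaining fingerprints, while any unit vector resolves at most $2^{j+1}-1$. So each greedy step removes the fingerprints of one edge, and the algorithm produces $t(t-1)/2$ clusters. □

We now turn to the integrality gap. Both of our constructions are concatenations of the following blocks.

An *$(r,m)$-block*, where $r,m\ge2$, has $rm$ positions. We view a $0$–$1$ vector on it as an $r$-tuple of subsets of $\{1,\dots,m\}$. The vector is *regular* if all these subsets are singletons, and *irregular* otherwise. There are $R=m^r$ regular vectors.

A *line* is specified by choosing one free component and fixing a singleton in each other component. The vectors *on* the line are those with these singletons and an arbitrary subset in the free component. There are $rR/m$ lines, each with $m$ regular vectors. A regular vector is on $r$ lines, and an irregular vector is on at most one. So for a uniformly random line $\lambda$,
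$$\Pr[y\text{ is on }\lambda]=\frac mR\ \text{ for regular }y,\qquad \Pr[y\text{ is on }\lambda]\le\frac m{rR}\ \text{ for irregular }y.\tag{3}$$

For $A\subseteq\{1,\dots,m\}$, let $f(\lambda,A)$ be the fingerprint resolved exactly by the vectors on $\lambda$ whose free component is a subset of $A$. It has dimension $|A|$ and is resolved by $|A|$ regular vectors.

Given a set $H$ of $0$–$1$ vectors, call a fingerprint *clean* if no member of $H$ resolves it. We find clean fingerprints by counting arguments in the style of (Kővári, Sós & Turán 1954) and (Erdős 1964). The first construction is used for small $p$ and the second for large $p$.

**Lemma 4** *Let $k\ge2$ and $t\ge1$ be integers, and put $\beta=4^{-2^t}$, $m=k/\beta$ and $r=2^tm/\beta$. There is a set of at most $m^{3r(t+1)}$ fingerprints, of length $(t+1)rm$ and dimension $2t+k$, with $\tau/\tau^*\ge2^{t-1}k$.*

**Proof:** Take $t+1$ copies of the $(r,m)$-block and all concatenations
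$$f(\lambda_1,A_1)\cdots f(\lambda_{t+1},A_{t+1}),\qquad |A_1|=\dots=|A_t|=2,\quad |A_{t+1}|=k.$$
Each block offers at most $rm^{r-1}m^k\le m^{3r}$ choices. Giving weight $1/(2^tk)$ to every concatenation of regular vectors shows that $\tau^*\le R^{t+1}/(2^tk)$. It remains to show that every $H$ with $|H|\le R^{t+1}/2$ leaves one of our fingerprints clean.

Choose lines $\lambda_1,\dots,\lambda_{t+1}$, two-element sets $A_1,\dots,A_t$ and regular vectors $u_1,\dots,u_{t+1}$, uniformly and independently. Put $g_i=f(\lambda_i,A_i)$ for $i\le t$. By (3) and $r\ge m$, any fixed vector resolves $g_i$ with probability at most $2/R$. For $0\le i\le t$, let $\rho_i$ be the probability that $g_1\cdots g_iu_{i+1}\cdots u_{t+1}$ is clean. Then $\rho_0\ge1/2$.

For $1\le i\le t+1$, consider the fingerprints $g_1\cdots g_{i-1}\,v\,u_{i+1}\cdots u_{t+1}$ with $v$ on $\lambda_i$. Let $\theta_i$ be the fraction of the $m$ regular choices of $v$ that give a clean fingerprint, so that $\mathbb E\,\theta_i=\rho_{i-1}$. Let $D_i$ be the event that some irregular choice of $v$ gives a fingerprint that is not clean. A union bound over $H$ yields
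$$\Pr[D_i]\le|H|\Big(\frac2R\Big)^{i-1}\frac m{rR}\Big(\frac1R\Big)^{t+1-i}\le\frac{2^tm}{2r}=\frac\beta2 .$$

Let $i\le t$, and condition on everything except $A_i$. Both regular vectors selected by $A_i$ give clean fingerprints with probability $\theta_i(\theta_im-1)/(m-1)\ge\theta_i^2-1/m$. If this happens and $D_i$ does not, then $g_1\cdots g_iu_{i+1}\cdots u_{t+1}$ is clean. By convexity and $1/m\le\beta/2$,
$$\rho_i\ge\rho_{i-1}^2-\beta.$$
Since $\beta\le4^{-2^i}$, induction gives $\rho_i\ge2\cdot4^{-2^i}$ for all $i\le t$.

Thus $\mathbb E\,\theta_{t+1}\ge2\beta$, and so $\Pr[\theta_{t+1}\ge\beta]\ge\beta>\Pr[D_{t+1}]$. Fix an outcome in which $\theta_{t+1}\ge\beta$ and $D_{t+1}$ does not occur. Let $A_{t+1}$ correspond to $k=\beta m$ of the regular vectors counted by $\theta_{t+1}$. Then $g_1\cdots g_t\,f(\lambda_{t+1},A_{t+1})$ is clean. □

**Lemma 5** *Let $k$ and $t$ be integers with $1\le t\le k/2$. There is a set of $2^{O((k+t2^t)(t+\log k))}$ fingerprints, of length $16k^2+6t4^tk$ and dimension $2k$, with $\tau/\tau^*\ge tk/80$.*

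**Proof:** Take an $(r_1,m_1)$-block and an $(r_2,m_2)$-block, where
$$r_1=m_1=4k,\qquad r_2=3t2^t,\qquad m_2=2^{t+1}k.$$
Let $R_1$ and $R_2$ be their numbers of regular vectors. The fingerprints are all $f(\lambda_1,A_1)f(\lambda_2,A_2)$ with $|A_1|=|A_2|=k$. Their number is at most $r_1m_1^{r_1+k}\,r_2m_2^{r_2+k}$. Weighting the concatenations of regular vectors as before gives $\tau^*\le R_1R_2/k^2$.

Put $a=t/(80k)$, so that $a\le1/160$ and $am_2/r_2=1/120$. It suffices to show that every $H$ with $|H|\le aR_1R_2$ leaves one of our fingerprints clean.

Choose $\lambda_1$ and $\lambda_2$ uniformly and independently. Divide the members $y_1y_2$ of $H$ with $y_1$ on $\lambda_1$ and $y_2$ on $\lambda_2$ into four types. By (3), their expected numbers are bounded as follows.

| Type | $y_1$ | $y_2$ | Expected number at most |
|---|---|---|---|
| 1 | regular | regular | $am_1m_2$ |
| 2 | irregular | regular | $m_2/160$ |
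| 3 | regular | irregular | $m_1/120$ |
| 4 | irregular | irregular | $1/120$ |

By Markov's inequality, we can fix the lines so that each number is at most five times its bound. In particular, type 4 does not occur.

Call the regular vectors on $\lambda_1$ *rows* and those on $\lambda_2$ *columns*. Discard the rows that occur in type 3 and the columns that occur in type 2. Also discard the columns that occur in more than $20am_1$ members of type 1; there are at most $m_2/4$ of these. At least $3k$ rows and $m_2/2$ columns remain.

Draw $k$ remaining rows at random without replacement. A remaining column *survives* if it forms no member of $H$ with a drawn row. At each draw at least $2k=m_1/2$ rows are available. Since $1-z\ge4^{-z}$ for $0\le z\le1/2$, a column survives with probability at least
$$(1-40a)^k\ge4^{-40ak}=2^{-t}.$$
So for some draw at least $2^{-t}m_2/2=k$ columns survive. The drawn rows and $k$ surviving columns define sets $A_1$ and $A_2$ for which $f(\lambda_1,A_1)f(\lambda_2,A_2)$ is clean. □

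It remains to choose the parameters. Let $n$ be sufficiently large, put $\Lambda=\log n$, and suppose that $p\ge4\log\log\Lambda$.

*Case $p\le\Lambda^{1/4}$.* Apply Lemma 4 with $k=\lceil p/2\rceil$ and the largest $t$ such that $2^t\le(\log\Lambda)/16$. Then $t\le p/4$, so $2t+k\le p$. Also $1/\beta\le\Lambda^{1/8}$, $m\le\Lambda^{3/8}$ and $r\le\Lambda^{1/2}\log\Lambda$. Hence $3r(t+1)\log m\le\Lambda$, and there are at most $n$ fingerprints. The gap is at least $2^{t-1}k\ge p(\log\Lambda)/128$.

*Case $p>\Lambda^{1/4}$.* Apply Lemma 5 with $t=\lfloor(\log\Lambda)/2\rfloor$ and $k=\lfloor\min(p/2,\ c\Lambda/\log\Lambda)\rfloor$, where $c>0$ is a small constant. Then $t\le k/2$ and $2k\le p$. The logarithm of the number of fingerprints is $O((k+\Lambda^{1/2}\log\Lambda)\log\Lambda)$, which is at most $\Lambda$ if $c$ is small enough. The gap is at least $tk/80=\Omega(\min(p\log\Lambda,\Lambda))$.

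In both cases the length is $\Lambda^{O(1)}$. Together with Corollary 1, this establishes the following result.

**Theorem 3** *For all sufficiently large $n$ and all $p\ge4\log\log\log n$, the largest integrality gap of an instance of CMV($p$) with at most $n$ fingerprints is*
$$\Theta(\min(\log n,\ p\log\log n)).$$
*The hidden constants are absolute, and the lower bound holds already for fingerprints of length $(\log n)^{O(1)}$.*

## 6 Concluding remarks and open problems

We have removed the dependence on the fingerprint length from the bound $2+p\ln l$, replacing it by $O(p\log\log n)$ at no asymptotic cost in running time. For $p\ge4\log\log\log n$, no guarantee relative to $\tau^*$ that depends only on $n$ and $p$ can beat Corollary 1 by more than a constant factor. Theorem 3 is not a computational hardness result, and it does not exclude better algorithms based on other lower bounds. We close with three questions.

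1. Under a standard complexity assumption, is the ratio $\Theta(\min(\log n,p\log\log n))$ optimal for polynomial-time algorithms when $4\log\log\log n\le p=O(\log n)$?

2. What is the order of the integrality gap when $p$ is close to $\log\log\log n$, where the bounds $2^p$ and $p\log\log n$ meet?

3. Can the leading constant 1 in Theorem 1 be lowered?

## References

Agarwal, P.K., Har-Peled, S., Raychaudhury, R. & Sintos, S. (2024), Fast approximation algorithms for piercing boxes by points, *in* 'Proc. ACM-SIAM Symposium on Discrete Algorithms'. Full version: arXiv:2311.02050.

Aronov, B., Ezra, E. & Sharir, M. (2010), 'Small-size ε-nets for axis-parallel rectangles and boxes', *SIAM Journal on Computing* **39**, 3248–3282.

Bonizzoni, P., Della Vedova, G. & Dondi, R. (2005), Approximating clustering of fingerprint vectors with missing values, arXiv:cs/0511082.

Brönnimann, H. & Goodrich, M.T. (1995), 'Almost optimal set covers in finite VC-dimension', *Discrete & Computational Geometry* **14**, 463–479.

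Erdős, P. (1964), 'On extremal problems of graphs and generalized graphs', *Israel Journal of Mathematics* **2**, 183–190.

Ezra, E. (2010), 'A note about weak ε-nets for axis-parallel boxes in d-space', *Information Processing Letters* **110**, 835–840.

Figueroa, A., Borneman, J. & Jiang, T. (2004), 'Clustering binary fingerprint vectors with missing values for DNA array data analysis', *Journal of Computational Biology* **11**, 887–901.

Figueroa, A., Goldstein, A., Jiang, T., Kurowski, M., Lingas, A. & Persson, M. (2005), Approximate clustering of fingerprint vectors with missing values, *in* 'Proc. 11th Computing: The Australasian Theory Symposium', CRPIT Vol. 41, pp. 57–60.

Haussler, D., Littlestone, N. & Warmuth, M.K. (1994), 'Predicting {0,1}-functions on randomly drawn points', *Information and Computation* **115**, 248–292.

Kővári, T., Sós, V.T. & Turán, P. (1954), 'On a problem of K. Zarankiewicz', *Colloquium Mathematicum* **3**, 50–57.

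Littlestone, N. (1988), 'Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm', *Machine Learning* **2**, 285–318.

Lovász, L. (1975), 'On the ratio of optimal integral and fractional covers', *Discrete Mathematics* **13**, 383–390.

Young, N.E. (1995), Randomized rounding without solving the linear program, *in* 'Proc. 6th ACM-SIAM Symposium on Discrete Algorithms', pp. 170–178.
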